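# Massively Parallel Sorting with Staggered Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level sorting algorithms on $p$ processors move the data $k$ times and pay at least about $k\sqrt[k]{p}$ message startups. We reduce this to $(1+\delta)\sqrt[k]{k!\,p}$, for fixed $k$, fixed $\delta>0$ and large $p$, by letting different elements move at different times. Our algorithm is a randomized sample sort for worst case inputs with imbalance $1+o(1)$. We analyze it in the single-ported model with startup cost $\alpha$ and cost $\beta$ per word.

With the best $k$, its communication time for $n$ elements is within a factor $1+\delta$ of optimal among algorithms that treat elements as indivisible. This lower bound assumes $\beta n/p\ge\alpha p^{\Omega(1)}$ and either $\alpha=\omega(\beta\log n)$ or $n=\omega(p^2)$. We also make AMS-sort perfectly balanced at no asymptotic cost when $k\le\log p/(20\log\log p)$ and $p$ is a $k$-th power.

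## 1 Introduction

Large simulations sort their data again and again, for instance to rebalance it. On a big machine the cost of this step is mostly communication, and starting messages can be as expensive as transferring their contents. We ask how small the sum of these two costs can be, including its leading constant.

The input consists of $m=n/p$ elements on each of $p$ processing elements (PEs), numbered $0..p-1$. In the output, the concatenation of the local sequences must be sorted. The output has *imbalance* $1+\varepsilon$ if no PE holds more than $(1+\varepsilon)m$ elements. It is *perfectly balanced* if $\varepsilon=0$.

Sample sort [6] moves each element once but needs $p-1$ startups per PE. Multi-level algorithms for the BSP model [11, 13] move the data more often, but that model does not count startups. Axtmann, Bingmann, Sanders and Schulz [2] control both costs. Their main result (Theorem 3 there) says that AMS-sort with $k$ levels achieves imbalance $1+\varepsilon$ in time

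$$
O\Big(\frac np\log n+\beta\,\frac{k^2\sqrt[k]{p}}{\varepsilon}\Big)+\sum_{i=1}^k\widetilde{\mathrm{Exch}}\Big(p^{i/k},(1+\varepsilon)\frac np,O(\sqrt[k]p)\Big),\tag{1}
$$

provided that $k=O(\log p/\log\log p)$ and $1/\varepsilon=O(\sqrt[k]n)$. Here $\mathrm{Exch}(P,h,r)$ is the cost of a black box exchange among $P$ PEs with $h$ words and $r$ messages per PE.

Every algorithm that works level by level faces the same obstacle. If level $i$ splits a group of PEs into $r_i$ subgroups, a PE with data for all of them sends at least $r_i-1$ messages. Since $\prod_i r_i=p$, this gives at least $k(\sqrt[k]p-1)$ startups. In contrast, $S$ rounds of messages offer $\binom Sk$ routes with $k$ hops, so counting routes only demands about $\sqrt[k]{k!\,p}$ rounds. We show that the smaller value is attainable for sorting.

Section 4 provides the building blocks. The central one is a family of routes that uses every choice of $k$ out of $q$ communication phases, and in which each hop still narrows the destination down to a smaller interval of PEs.

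Section 5 removes $\varepsilon$ from (1). For $k\le\log p/(20\log\log p)$ and $p$ a $k$-th power, we obtain perfect balance and replace the factor $k^2/\varepsilon$ by $k\log(2k)$.

Section 6 contains our main result. For fixed $k$ and $\delta>0$ and large $p$, staggered multi-level sample sort (SMS-sort) runs with high probability in time

$$
(1+\delta)\Big(\alpha\sqrt[k]{k!\,p}+\beta k\frac np\Big)+O\Big(\frac np\log n+\beta\sqrt[k]p\Big)\tag{2}
$$

in the single-ported model, without any black box. Its imbalance is $1+p^{-1/(3k)}$, and the balance is perfect if $n\ge p^{3/2}\log^5p$. Compared with any level-by-level algorithm, the number of startups drops by a factor close to $k/\sqrt[k]{k!}$. This factor is $1.41$ for $k=2$ and $1.65$ for $k=3$, and it tends to $e$.

Section 7 proves that, for the best $k$, the first term of (2) is optimal up to the factor $1+\delta$. The proof needs indivisible elements, $\beta n/p\ge\alpha p^{\Omega(1)}$, and either $\alpha=\omega(\beta\log n)$ or $n=\omega(p^2)$. It covers asynchronous communication patterns that depend on the input.

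Our results are asymptotic, and we report no experiments. Unlike AMS-sort, SMS-sort does not confine its later exchanges to small subnetworks. The algorithm of Section 5 does.

## 2 Preliminaries

Keys are distinct, $m=n/p$ is a positive integer, and logarithms are binary. Asymptotic notation refers to $p\to\infty$. *With high probability* (whp) means with probability $1-p^{-\omega(1)}$ for every input. We can therefore take union bounds over polynomially many events without comment.

### 2.1 Model of Computation

We use the single-ported model of [2]. At any time, a PE can send one message and receive one message. A message of $\ell$ words occupies the sender's send port and the receiver's receive port for time $\alpha+\beta\ell$. Its contents must be present when it starts, and they become available when it ends. A word holds an element or $O(\log n)$ bits. Local operations take unit time, and $\alpha\ge\beta\ge1$.

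$\mathrm{Exch}(P,h,r)$ is the time for an exchange among $P$ consecutive PEs in which each PE sends and receives at most $h$ words in at most $r$ messages. Delivering that many words and messages directly costs at least $\alpha r+\beta h$. Following [2], $\widetilde{\mathrm{Exch}}$ stands for $(1+o(1))\mathrm{Exch}$, and we let it absorb terms $o(\alpha r+\beta h)$ and $O(\beta r)$.

### 2.2 Standard Tools

Broadcast, reduction and prefix sums on vectors of length $\ell$ take time $O(\beta\ell+\alpha\log p)$ [21]. Batcher's network [5], with comparators replaced by merge-and-split steps, sorts $a$ presorted elements per PE with perfect balance in time $O((\alpha+\beta a)\log^2p)$.

A sum of independent terms in $[0,\lambda]$ with mean at most $\mu$ exceeds $(1+x)\mu$ with probability at most $\exp(-x^2\mu/3\lambda)$ for $0\le x\le1$. Besides this Chernoff bound, we use its lower tail version and the inequalities of Hoeffding and Bernstein. We also use the following consequence of Azuma's inequality [19]. If a function of a uniformly random permutation of $n$ items changes by $O(1)$ under each transposition, then it exceeds its mean by $xn$ with probability $\exp(-\Omega(x^2n))$.

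## 3 More Related Work

Axtmann and Sanders [3] give a robust implementation of AMS-sort with the same level structure. Harsh, Kale and Solomonik [14] and Yang, Harsh and Solomonik [23] reduce the cost of approximate splitters by alternating sampling with ranking. The latter achieve constant imbalance with $O(p)$ samples in $O(\log^*p)$ rounds. These two papers do not address the data exchange. Our Lemma 4 also alternates between samples and exact ranks, and it uses the square root error reduction of Floyd and Rivest [10]; see also [15]. Dong, Wang and Yi [9] determine the leading constant of the communication volume for oblivious sorting with $p=o(n^{1/3})$, without counting startups. Like us, they repair a small imbalance at the end.

For uniform all-to-all exchange, the algorithm of Bruck et al. [7] uses at most $k$ hops and about $k\sqrt[k]p$ rounds. Amir et al. [1] use the route count $\binom Sk$ for oblivious reconfigurable networks and determine the optimal latency up to a constant factor. Their Vandermonde scheme also lets routes choose among several phases. Among static networks, relatives of de Bruijn graphs [8] are known to be nearly optimal for all-to-all traffic [4]. Our routes combine the de Bruijn shift with the combinatorial number system [16]. We know of no earlier scheme that attains $\sqrt[k]{k!\,p}$ for $k\ge2$, even for uniform traffic.

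Worst case traffic is usually made uniform by sending it through random intermediate PEs [22]. This costs additional hops, so we use it only for small amounts of data. For the bulk of the data we relabel the PEs with the nested scrambling of Owen [20].

## 4 Building Blocks

### 4.1 Exchanging Data

Control information travels by two-leg random routing [22] on the communication pattern of [7].

**Lemma 1.** *Fix $\eta>0$. If every PE is the source and the destination of at most $h$ packets of $O(1)$ words, then whp they can be delivered in time $O(\beta h+\alpha p^\eta)$.*

*Proof.* Let $c=\lceil2/\eta\rceil$ and $R=\lceil p^{1/c}\rceil$. Each packet goes to an independent random PE and from there to its destination. For each leg, write the offset modulo $p$ in base $R$. For $j=0,\dots,c-1$ and each digit value $x$, there is one step in which every PE $u$ sends to $u+xR^j \bmod p$ the packets whose $j$-th digit is $x$.

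Fix $u$ and a step. At most $R^{c-1}\le2p/R$ offsets use this step. For each of them, only the packets of one source (on the first leg) or of one destination (on the second leg) can be at $u$. Each such packet has that offset with probability $1/p$. So the message contains at most $2h/R$ packets in expectation, and $O(h/R+\log^2p)$ packets whp. There are $O(R)$ steps. ∎

For the bulk of the data we cannot afford a constant factor. The next lemma, proved in Appendix A, converts exchange costs into single-ported time.

**Lemma 2.** *Fix $\gamma,\delta>0$ and let $p^\gamma\le r\le2p$. For large $p$, an exchange with at most $h$ words and $r$ messages per PE can be performed whp in time $(1+\delta)(\alpha r+\beta h)+O(\beta r)$. This includes computing the schedule.*

### 4.2 Choosing All Splitters in Advance

Assume that the local data is sorted. We use systematic sampling with $a\le m$ samples per PE. Each PE draws a uniform offset $o\in0..m-1$ and samples its elements with indices $\lfloor(o+jm)/a\rfloor$ for $j\in0..a-1$. We sort the sample with Batcher's network. For $j<p-1$, the splitter $z_j$ is the largest sample on PE $j$. *Bucket* $j$ is $(z_{j-1},z_j]$, where $z_{-1}=-\infty$ and $z_{p-1}=\infty$.

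**Lemma 3.** *Let $\log^2p\le a\le m$. This procedure takes time $O((\alpha+\beta a)\log^2p)$, and whp the following hold.*

*(a) If $n\le p^2$, every bucket has at most $(1+\log p/\sqrt a)m$ elements.*

*(b) For $j<p-1$, the rank of $z_j$ is within $t=\lceil m\sqrt p\log p/a\rceil$ of $(j+1)m$.*

*Proof.* A PE with $c$ elements in a key interval contributes $\lfloor ca/m\rfloor$ or $\lceil ca/m\rceil$ samples to it, with mean $ca/m$. So the number of samples among $N$ consecutive ranks has mean $Na/m$. It is a nonnegative integer plus a sum of $p$ independent 0/1 variables.

For (a), put $x=\log p/\sqrt a$. An interval of $\lfloor(1+x)m\rfloor+1$ ranks contains at most $a$ samples with probability at most $\exp(-x^2a/4)$. There are at most $p^2$ such intervals, and every bucket contains exactly $a$ samples.

For (b), apply Hoeffding's inequality with deviation $ta/m\ge\sqrt p\log p$. Whp the smallest $(j+1)m-t$ elements contain fewer than $(j+1)a$ samples, and the smallest $(j+1)m+t$ elements contain at least that many. ∎

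### 4.3 Approximate Multisequence Selection

Lemma 3(b) is useless for $m<\sqrt p$. When only $r$ splitters are needed, we can do better. We sort one sample, determine the exact rank of a candidate, and correct its error by jumping within the sorted sample.

**Lemma 4.** *Let $r=\sqrt[k]p\ge\log^{20}p$ and $m\ge r^{0.9}$. Consider at most $p$ PEs that hold sorted sequences of length at most $2m$, and at most $r$ target ranks that are pairwise at least $m$ apart. Whp, all these PEs can learn splitters whose ranks are within $mr^{-1/4}$ of the targets, together with their exact ranks, in time*
$$O\big((\beta r+m)\log(2k)+\alpha\log^2p\big).$$

*Proof.* Sample each of the $N$ elements independently with probability $\rho=\sqrt r/m$. Whp every PE has at most $4\sqrt r$ samples. After padding, Batcher's network sorts them in time $O(\alpha\log^2p+\beta r)$. Let $s$ be the sample size, and let $F(i)$ be $\rho$ times the rank of the $i$-th smallest sample. Add sentinels with $F(0)=0$ and $F(s+1)=\rho N$.

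Imagine that the sampling continues beyond rank $N$. The gaps between samples are then independent geometric variables with mean $1/\rho$, and $F(s+1)$ lies within one gap of $F(s)$. By Bernstein's inequality, whp
$$|F(j)-F(i)-(j-i)|\le\sqrt{|j-i|}\,\log^2p\qquad\text{for all }i,j\in0..s+1.\tag{3}$$

For each target $t$ we maintain an index $i$, initially $0$. One round evaluates the error $e=\rho t-F(i)$ and replaces $i$ by $i+\lfloor e\rfloor$, clipped to $0..s+1$. By (3), the new error satisfies
$$|e'|\le1+\sqrt{|e|+1}\,\log^2p.$$
This also holds for a clipped step. Since $F(0)\le\rho t\le F(s+1)$, such a step reaches or passes the target, and (3) bounds the overshoot.

Thus $y=(|e|+1)/(9\log^4p)$ satisfies $y'\le\sqrt y$. Initially $y\le p^2=r^{2k}$, so $y\le r^{1/40}$ after $\lceil\log(80k)\rceil$ rounds. Then $|e|\le9r^{1/5+1/40}\le r^{1/4}$, and the rank error is $|e|/\rho\le mr^{-1/4}$.

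We next show that the indices stay sorted. Consider targets $t<t'$ with indices $i$ and $i'$, and let $g=\rho(t'-t)\ge\sqrt r$. Suppose that $0\le i'-i\le2g$. By (3), the new difference before clipping is within $1+\sqrt{2g}\log^2p\le g$ of $g$. So it lies in $[0,2g]$ again, and clipping preserves this.

In each round, one all-reduction distributes the current samples. Since they are sorted, each PE ranks them locally by merging, in time $O(m+r)$. A second all-reduction adds the local ranks. A round therefore costs $O(\beta r+m+\alpha\log p)$. ∎

### 4.4 Staggered Routes

We use $q\ge k$ phases, numbered $0..q-1$. A *timetable* is a sequence of phases $s_1<\dots<s_k$. There are $B=\binom qk$ timetables, and their *numbers* $\sum_i\binom{s_i}{i}$ are exactly $0..B-1$ [16].

Let $E$ be a positive integer and $r=BE$. A *label* is a string
$$x=(b_0,e_1,b_1,\dots,e_k,b_k),\qquad b_i\in\mathbb Z_B,\quad e_i\in\mathbb Z_E.$$
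There are $Br^k$ labels. We write $\mathrm{head}_i(x)$ for the prefix that ends with $b_i$, and $\mathrm{tail}_i(x)$ for the suffix that starts with $b_i$. The *successors* of $x$ in phase $s$ are the $r$ labels
$$\Big(b_1+\tbinom sk,\;e_2,\;b_2+\tbinom s{k-1},\;\dots,\;e_k,\;b_k+\tbinom s1,\;*,\;*\Big),\tag{4}$$
where the last two digits are arbitrary. In one phase, the successors of a label share $\mathrm{head}_{k-1}$, and its $r$ predecessors share $\mathrm{tail}_1$.

Rule (4) does not depend on how many hops an element has already made. Elements at different levels can therefore share a message, which is what saves startups.

**Lemma 5.** *For all labels $u$ and $v$, there are a timetable and a route of $k$ hops from $u$ to $v$ whose $i$-th hop leads to a successor in phase $s_i$. They have the following properties.*

*(a) The timetable has number $b_0(v)-b_k(u)\bmod B$.*

*(b) The two free digits in hop $i$ depend only on the timetable, $e_i(v)$ and $b_i(v)$.*

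*(c) For a fixed timetable, the label reached after hop $i\ge1$ determines $\mathrm{tail}_i(u)$ and $\mathrm{head}_i(v)$. Its last $2i+1$ digits correspond bijectively to $\mathrm{head}_i(v)$.*

*Proof.* Choose the timetable according to (a). In hop $i$, choose the free digits
$$e_i(v)\qquad\text{and}\qquad b_i(v)-\sum_{j=1}^{k-i}\binom{s_{i+j}}j .$$
By (4), a $b$-digit that starts in position $k$ gains $\binom sj$ in its $j$-th shift, where $s$ is the phase of that shift. The digits written in hop $i$ are shifted $k-i$ times. They end in position $i$ with values $e_i(v)$ and $b_i(v)$. The digit $b_k(u)$ ends in position $0$ with value $b_k(u)+\sum_j\binom{s_j}j=b_0(v)$. So the route ends at $v$, and (b) holds.

After hop $i$, the label is $(\mathrm{tail}_i(u),e_1(v),b_1(v),\dots,e_i(v),b_i(v))$, up to digitwise shifts that depend only on the timetable. The last digit of $\mathrm{tail}_i(u)$ is $b_k(u)$, which corresponds bijectively to $b_0(v)$ by (a). This proves (c). ∎

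For example, let $k=2$ and mark the digits of $v$ with primes. The route is
$$(b_0,e_1,b_1,e_2,b_2)\to\big(b_1+\tbinom{s_1}2,\,e_2,\,b_2+s_1,\,e_1',\,b_1'-s_2\big)\to\big(b_2+s_1+\tbinom{s_2}2,\,e_1',\,b_1',\,e_2',\,b_2'\big).$$

## 5 Balanced Multi-Level Sample Sort (BMS-Sort)

We first keep the recursive structure of [2] and assume that $p=r^k$. We use the data delivery result of that paper (Theorem 1, as applied in its Lemma 3). Suppose that each of $P$ PEs has split at most $h$ elements into $r$ pieces, and that for every $j$ the $j$-th pieces have total size at most $hP/r$. Then the $j$-th pieces can be spread evenly over the $j$-th subgroup of $P/r$ PEs, for all $j$, in time $\widetilde{\mathrm{Exch}}(P,h,O(r))$.

BMS-sort begins by sorting locally. On each level, a group applies Lemma 4 with one target for each boundary between its subgroups. If a subgroup starts at PE $j$, the target is the *global* rank $jm$. The group can convert this into a rank among its own elements, because it knows the exact global rank of its left splitter. It then delivers the pieces, and every PE merges what it has received. After the last level, each PE passes misplaced elements to its two neighbors.

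**Theorem 1.** *Let $p$ be a sufficiently large $k$-th power with $k\le\log p/(20\log\log p)$. Whp, BMS-sort produces perfectly balanced output in time*
$$O\Big(\frac np\log n+\beta k\log(2k)\sqrt[k]p\Big)+\sum_{i=1}^k\widetilde{\mathrm{Exch}}\Big(p^{i/k},(1+o(1))\frac np,O(\sqrt[k]p)\Big).$$

*Proof.* We have $r\ge\log^{20}p$. If $m<r^{0.9}$, we use Batcher's network instead, at cost $O(m\log n+\beta r)+o(\alpha r)$.

Otherwise, every splitter is within $mr^{-1/4}$ ranks of its global target, so errors do not accumulate over the levels. A group of $P$ PEs holds at most $Pm+2mr^{-1/4}$ elements. Hence every PE holds at most $(1+o(1))m$ elements on every level, and both Lemma 4 and the delivery result apply.

The selections cost $O((\beta r+m)k\log(2k)+\alpha k\log^2p)$ in total. Here $k\log(2k)=O(\log p)$, and the last term is $o(\alpha r)$ per level. Local sorting and merging cost $O(m\log n)$. After the last level, each PE knows the global ranks of its elements. At most $mr^{-1/4}$ elements cross each boundary between neighbors, so the final step costs $O(\alpha)+o(\beta m)$. ∎

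For constant $k$, under the cost assumptions of [2], this gives perfect balance with isoefficiency function $p^{1+1/k}/\log p$. In [2], that function requires constant $\varepsilon>0$, and the perfectly balanced RLM-sort is worse by a factor $\log^2p$.

## 6 Staggered Multi-Level Sample Sort (SMS-Sort)

Now $k$ and $q$ are constants, and $p$ need not be a power. Let $k\ge2$ and $m\ge p^{0.9/k}$; the proof of Theorem 2 treats the other cases. We use the routes of Section 4.4 with
$$E=\big\lfloor(p/B^{k+1})^{1/k}\big\rfloor,\qquad r=BE,\qquad p'=Br^k .$$
Then $1\le p/p'\le1+O(1/r)$. Since $B\ge(q-k+1)^k/k!$, we have
$$qr\le\frac q{q-k+1}\sqrt[k]{k!\,p}.\tag{5}$$

The algorithm sorts locally and chooses splitters as in Section 4.2. The *destination* of an element in bucket $j$ is PE $j$. It remains to move the elements there so that every phase is balanced, whatever the input is.

**Blocks.** The *position* of PE $j$ is $\lfloor jp'/p\rfloor$, written as a mixed radix string $(b_0,e_1,\dots,b_k)$ with $b_0$ most significant. Each position belongs to one or two PEs, and the first of them is its *relay*. For $0<i<k$, an *$i$-block* consists of all PEs whose positions have a given $\mathrm{head}_i$. It is an interval of at most $r^{k-i}p/p'+1=(1+o(1))r^{k-i}$ PEs. The $0$-block is the whole machine, and the $k$-blocks are the single PEs.

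**Labels.** We turn positions into labels in two steps. All random values are uniform and independent.

1. Add to $b_0$ a random value that is indexed by $(e_1,b_1)$.
2. Add to each digit from $b_1$ onward a random value that is indexed by all preceding digits, as they were after step 1.

Both steps are bijections. For $i\ge1$, two labels share $\mathrm{head}_i$ exactly if the corresponding positions do.

**Start labels.** Each PE splits its elements into *pieces* according to the 1-block of their destination. Let $\lambda=\lceil m/\log^4p\rceil$. A piece is *small* if it has at most $\lambda$ elements. Its *start label* is then the label of its PE. A piece with $x>\lambda$ elements is cut into at most $2x/\lambda$ *chunks* of size at most $\lambda$. Each chunk gets an independent, uniformly random start label.

**Moving the data.** An element follows the route of Lemma 5 from its start label to the label of its destination. The first hop leaves from the PE that actually holds the element, so a random start label costs no extra move. The last hop goes to the destination itself, and all other hops go to relays.

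Each phase is one data exchange. All elements that travel between the same two PEs in a phase form one message. They are grouped by timetable, and a header of $B$ words gives the group sizes. After the last phase, each PE sorts its bucket.

**Lemma 6.** *Suppose that the destinations are fixed before the labels are drawn, and that each PE is the destination of at most $(1+o(1))m$ elements. Then whp, in each phase, each PE sends and receives at most $(1+o(1))km/q$ elements in at most $(1+o(1))r$ messages.*

*Proof.* We first show the following for every timetable and every $i\in0..k$: each PE holds at most $(1+o(1))m/B$ elements of that timetable after their $i$-th hop. Each count below is a sum of independent terms of size $O(\lambda)$. Since $m/\lambda=\Theta(\log^4p)$, the Chernoff bound limits its excess over the mean to $m/\log p$ whp. So it suffices to exhibit the independence and compute the means.

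*Case $i=0$.* Fix a PE and a value $b\in\mathbb Z_B$. For each pair $(e_1,b_1)$, step 1 gives first digit $b$ to exactly one of the $B$ corresponding 1-blocks. This choice is uniform, and it is independent for different pairs. So the small pieces whose destination labels start with $b$ contain, in expectation, a fraction $1/B$ of the PE's elements in small pieces. We take a union bound over $b$. By Lemma 5(a), each timetable corresponds to a single value of $b$, whatever the label of the PE is. Given the labels, the chunks have independent uniform timetables. The two means add up to $m/B$.

*Case $i\ge1$.* By Lemma 5(c), the elements in question have their destinations in a single $i$-block $I$, and their start labels have a single value $z$ of $\mathrm{tail}_i$. We bound the number of such elements for every fixed pair $(I,z)$.

Condition on step 1. Partition the resulting strings into *strata* according to the digits before $b_i$. On each stratum, step 2 permutes the $Br^{k-i}$ possible tails, and the image of each tail is uniform. Different strata use independent random values for this. So each stratum has exactly one string whose label has tail $z$. Its one or two PEs hold at most $2\lambda$ elements for $I$ in small pieces, because $I$ lies within one 1-block.

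The count is therefore a sum of independent terms in $[0,2\lambda]$, one for each stratum and one for each chunk. At most $(1+o(1))r^{k-i}m$ elements have their destination in $I$, and each is counted with probability $1/(Br^{k-i})$. So the mean is at most $(1+o(1))m/B$.

Each phase occurs in $\binom{q-1}{k-1}=Bk/q$ timetables. This gives the bound on the number of elements.

*Messages.* Consider first all hops except the first hops of chunks. In one phase, a PE sends only to PEs with successor labels. These form one $(k-1)$-block of $r+O(1)$ PEs. It receives only from PEs whose labels have one particular $\mathrm{tail}_1$. For a fixed tail, the number of such PEs is a sum of $r$ independent terms in $\{1,2\}$ with total mean $rp/p'$. So it is $(1+o(1))r$ whp.

A PE has $O(\log^4p)$ chunks, and all elements of a chunk have the same first hop. There are $O(r^{k-1}\log^4p)$ chunks for each 1-block, and each has a given $\mathrm{tail}_1$ in its start label with probability $1/(Br^{k-1})$. By Lemma 5(c), whp every label is the first stop of $O(\log^4p)=o(r)$ chunks. ∎

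A PE cannot afford to receive all $p-1$ splitters. The next lemma shows that $O(r)$ words suffice.

**Lemma 7.** *Whp, all information needed for routing can be distributed in time $O(\beta r)+o(\alpha r)$. After that, each hop of an element can be computed in time $O(\log r)$.*

*Proof.* For $0\le i<k$, the first PE of each $i$-block draws the $O(r)$ additional random values that determine $\mathrm{head}_{i+1}$ of the labels in this block. It broadcasts them within the block. Now every PE knows its label.

The *table* of an $i$-block has one entry for each of its $O(r)$ $(i+1)$-blocks. The entry contains the splitter, the number and the label of the last PE of that block. The table of the 0-block is broadcast to all PEs. A binary search in it gives $\mathrm{head}_1$ of an element's destination label, and hence its timetable and first hop. By Lemma 5(b), a search in the table of the destination's $i$-block likewise gives hop $i+1$.

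A PE with label $x$ therefore needs $O(1)$ further lists of $O(r)$ words:

- for each timetable and each $0<i<k$, the table determined by the last $2i+1$ digits of $x$;
- for each phase, the numbers of the relays of its successors, which are determined by $\mathrm{tail}_1(x)$.

The *agent* of $x$ is the PE whose number is $x$, read as an integer. Every PE registers with the agent of its label. For each kind of list, the agents that need the same list agree in a fixed set of digits. They form disjoint groups whose members are known without communication. The owner of an entry can compute from its own label which group needs it. We collect each list at the first agent of its group, broadcast it within the group, and forward it to the registered PEs.

Finally, each chunk asks the agent of its first stop for the number of the relay. By the proof of Lemma 6, this gives $O(\log^4p)$ requests per PE. Altogether we need $O(1)$ broadcasts of length $O(r)$ and $O(1)$ applications of Lemma 1 with $h=O(r)$ and $\eta=1/(2k)$. ∎

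In the notation of (1), the $q$ phases cost
$$q\cdot\mathrm{Exch}\Big(p,\;(1+o(1))\frac kq\cdot\frac np+O(r),\;(1+o(1))r\Big).\tag{6}$$

**Theorem 2.** *Fix $k\ge1$ and $\delta>0$. For sufficiently large $p$ and every input, SMS-sort runs whp in time*
$$(1+\delta)\Big(\alpha\sqrt[k]{k!\,p}+\beta k\frac np\Big)+O\Big(\frac np\log n+\beta\sqrt[k]p\Big)$$
*in the single-ported model and achieves imbalance $1+p^{-1/(3k)}$. If $n\ge p^{3/2}\log^5p$, it achieves perfect balance. The term $O(\frac np\log n)$ is local work only.*

*Proof.* If $m<p^{0.9/k}$, we use Batcher's network instead, at cost $O(m\log n)+o(\alpha\sqrt[k]p)$. Otherwise we apply Lemma 3 as follows.

- If $m<\sqrt p\log^5p$, let $a=\lceil p^{0.8/k}\rceil$. Part (a) gives the claimed imbalance.
- If $m\ge\sqrt p\log^5p$, let $a=\lceil\sqrt p\log^2p\rceil$. By part (b), all splitters have rank error $O(m/\log p)$. At the end, a prefix sum and an exchange between neighbors give perfect balance in time $O(\alpha\log p)+o(\beta m)$.

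In both cases, choosing the splitters costs $O(\alpha\log^2p)+o(\beta m)$, and every bucket has at most $(1+o(1))m$ elements.

For $k=1$, one application of Lemma 2 delivers all elements. For $k\ge2$, Lemma 6 gives (6). By Lemma 2 with accuracy $\delta'$, this takes time
$$(1+\delta'+o(1))(\alpha qr+\beta km)+O(\beta r).$$
Choose the constants $q$ and $\delta'$ so that $(1+\delta')\,q/(q-k+1)<1+\delta$, and apply (5). Lemma 7 adds $O(\beta r)+o(\alpha r)$. Local sorting and computing the hops take time $O(m\log n)$. ∎

For fixed $k$ and $\varepsilon$, the $O(\cdot)$ term has the same order as in (1). So SMS-sort keeps the isoefficiency function of AMS-sort.

The gain in total time depends on the share of the startups. For example, let $k=2$ and $\beta m=2\alpha\sqrt p$. The ideal level-by-level cost $\min_j(\alpha j\sqrt[j]p+j\beta m)$ is then about $3\beta m$, whereas SMS-sort communicates for about $2.71\beta m$. The next section shows that only a constant factor was available.

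## 7 A Matching Lower Bound

Elements are *indivisible* if an element can reach a PE only as a word of a message from a PE that already holds it. Copying is allowed. Let
$$S_j=\sqrt[j]{j!\,p},\qquad T^*=\min_{j\ge1}\Big(\alpha S_j+\beta j\frac np\Big).$$

The count $\binom Sk$ presupposes synchronous rounds. In our model, messages have different lengths, and some PEs may send many more messages than others. We therefore replace the count by a volume argument. A *path* is a sequence of messages in which each message is sent by the receiver of the previous one, after that one has ended.

**Lemma 8.** *Consider an execution within the time interval $[0,T]$. Give each message $e$ a number $d_e\ge0$ that is at most its duration, and let $D=\sum_ed_e$. Then*
$$\sum_{\text{paths }(e_1,\dots,e_k)}\ \prod_{i=1}^kd_{e_i}\le\frac{D\,T^{k-1}}{k!}.$$

*Proof.* Call $e$ *active* during its first $d_e$ time units. Let $A(t)$ be the number of messages active at time $t$, so that $\int A=D$. The left side is the integral, over $t_1<\dots<t_k$, of the number of paths whose $i$-th message is active at time $t_i$ for all $i$.

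For fixed times, such a path is determined by any one of its messages, because each PE sends and receives only one message at a time. So the integrand is at most $\min_iA(t_i)\le\frac1k\sum_iA(t_i)$. The last function is symmetric, and its integral over $[0,T]^k$ is $DT^{k-1}$. ∎

**Theorem 3.** *Fix $\gamma>0$ and let $0\le\varepsilon\le1$. Assume that $\beta n/p\ge\alpha p^\gamma$, and that $\alpha=\omega(\beta\log n)$ or $n=\omega(p^2)$. Then there is an input on which every execution that sorts indivisible elements with imbalance $1+\varepsilon$ takes time at least*
$$(1-o(1))\,\frac{T^*}{1+\varepsilon}.$$
*This holds even if local work is free and all ranks are known in advance.*

*Proof.* For $j=\lceil2/\gamma\rceil$ we have $\alpha S_j=o(\beta m)$. Hence $T^*=\Theta(\beta m)$. Let $k$ be the least $j\ge1$ with $\alpha S_j\le T^*\log p$. Then $k=O(1)$ and $\alpha S_{k+1}=o(T^*)$. By the definition of $T^*$,
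$$(k+1)\beta m\ge(1-o(1))T^*.\tag{7}$$

Consider an execution of length $T\le T^*$. For each element $x$, choose one path that carries it from its input PE $u_x$ to its output PE $v_x$. We will define two functions $f$ from pairs of PEs to $[0,3]$. For both we use the inequality
$$\frac1n\sum_xf(u_x,v_x)\le(1+\varepsilon)\bar f+o(1),\tag{8}$$
where $\bar f$ is the average of $f$ over all $p^2$ pairs. The last step of the proof chooses an input for which (8) holds in every execution.

*Paths with fewer than $k$ hops.* A PE sends at most $T^*/\alpha$ messages. For $1\le j<k$, the choice of $k$ gives $(T^*/\alpha)^j\le j!\,p/\log p$. So only $o(p^2)$ pairs are joined by a path with fewer than $k$ hops. Apply (8) to the indicator function of these pairs. It shows that only $o(n)$ elements use such paths.

*Accounting.* Call an element *critical* if its path has exactly $k$ hops, and let there be $\phi n$ critical elements. Let $\ell_e$ be the number of critical elements whose path uses message $e$. Put $d_e=\alpha+\beta\ell_e$ if $\ell_e>0$, and $d_e=0$ otherwise. Let $D=\sum_ed_e$ and $\theta=D/(pT^*)$.

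All messages together last at most $pT$. Beyond $D$, each element with more than $k$ hops contributes at least $(k+1)\beta$. By (7),
$$T/T^*\ge\theta+1-\phi-o(1).$$
It therefore suffices to show that $\theta\ge\phi/(1+\varepsilon)-o(1)$.

*Critical elements.* Let $b=k\beta m/T^*$. If $b\ge1$, then $D\ge\phi nk\beta$ gives $\theta\ge\phi$. Otherwise put $a=1-b$ and $\sigma=a/(kb)$. The definition of $T^*$ gives $a\le\alpha S_k/T^*$. By (7) we have $b\ge1/3$, so $\sigma\le2$. Define
$$z(u,v)=\Big(\frac{S_k}{T^*}\Big)^k\sum_{\text{paths }(e_1,\dots,e_k)\text{ from }u\text{ to }v}\ \prod_id_{e_i}.$$
Lemma 8, applied to the interval $[0,T^*]$, says that $\bar z\le\theta$.

Charge each critical element $d_e/\ell_e=\beta/(1-\alpha/d_e)$ for each message $e$ on its path. The charges add up to $D$. Consider an element with path $(e_1,\dots,e_k)$ and write $z=z(u_x,v_x)$. The geometric mean of the numbers $\alpha/d_{e_i}$ is at least $az^{-1/k}$. We use the inequality of arithmetic and geometric means, followed by $z^{-s}\ge1-s(z-1)$ for $s\ge0$. The charge of the element is
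$$
\beta\sum_{t\ge0}\sum_{i=1}^k\Big(\frac\alpha{d_{e_i}}\Big)^t
\ge k\beta\sum_{t\ge0}a^tz^{-t/k}
\ge k\beta\sum_{t\ge0}a^t\Big(1-\frac tk(z-1)\Big)
=\frac{T^*}m(1+\sigma-\sigma z).
$$
The charge is also nonnegative. So it is at least $\frac{T^*}m(1+\sigma-f)$, where $f=\min(\sigma z,1+\sigma)\in[0,3]$. We sum over the critical elements and apply (8) with $\bar f\le\sigma\theta$. This gives
$$\theta\ge(1+\sigma)\phi-(1+\varepsilon)\sigma\theta-o(1),$$
and hence $\theta\ge\phi/(1+\varepsilon)-o(1)$.

*Choice of the input.* If $n=\omega(p^2)$, place the element of rank $i$ on PE $i\bmod p$. Each output PE holds an interval of ranks. So each pair $(u,v)$ occurs for at most $(1+\varepsilon)m/p+1$ elements, and (8) holds for every $f$.

If $\alpha=\omega(\beta\log n)$, permute the input uniformly at random. An execution has at most $M=pT^*/\alpha=o(n/\log n)$ messages, and $p\le M$. The two functions and the map from ranks to output PEs are determined by the endpoints of the messages, the numbers $\ell_e$, the order of all start and end times, and the $p$ output sizes. So there are $2^{O(M\log n)}=2^{o(n)}$ possibilities.

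For each of them, $\sum_xf(u_x,v_x)$ has mean at most $(1+\varepsilon)n\bar f$ and changes by at most $6$ under a transposition. It exceeds its mean by $\zeta n$ with probability $\exp(-\Omega(\zeta^2n))$. Let $\zeta$ tend to zero slowly enough. A union bound then shows that almost every input satisfies (8) for all possibilities at once. ∎

Under the assumptions of Theorem 3, the index $j$ that attains $T^*$ is bounded, and $\beta\sqrt[j]p=o(T^*)$. So Theorem 2 gives communication time $(1+\delta+o(1))T^*$ for every fixed $\delta>0$. In this range, the optimal communication time for sorting indivisible elements with imbalance $1+o(1)$ is therefore $(1+o(1))T^*$.

## 8 Conclusion

Finishing one level before starting the next wastes a factor $k/\sqrt[k]{k!}$ in startups. For fixed $k$, staggering the levels recovers this factor on worst case inputs, and Theorem 3 shows that the result is optimal in its range.

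Several questions remain open. We do not know whether the optimal constant is compatible with perfect balance for $n<p^{3/2}\log^5p$. Our routes need $r\ge\binom qk$, so a different construction is required for realistic machine sizes or for $k$ close to $\log p$. Finally, Theorem 3 does not cover algorithms that encode several elements together. Such coding has recently been used to speed up integer sorting in external memory [18].

## Appendix A: Scheduling a Data Exchange

We prove Lemma 2 with a factor $1+O(\delta)$ whose hidden constant depends only on $\gamma$. Rescaling $\delta$ then gives the lemma. Assume that $1/\delta\ge10$ is an integer, and let $L=\alpha r+\beta h$.

We divide time into windows. In each window, a port either serves a single partner or handles only messages of a single length. The few messages left over are delivered by Lemma 1.

We twice use *Euler splitting* [17] of a bipartite multigraph. Pair up the edges at each vertex, leaving at most one unpaired. This links the edges into chains and even cycles. Coloring each of them alternately splits a graph of maximum degree at most $2^i$ into two graphs of maximum degree at most $2^{i-1}$.

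**Jobs.** A *tick* is a time span of $\delta L/r$. Cut each message into *jobs* of $\lceil L/(\delta r\beta)\rceil$ words and at most one shorter job. A port then has at most $(1+\delta)r$ jobs. The *size* of a job is its duration, rounded up to whole ticks. Since $\beta\le\alpha\le L/r$, sizes lie in $1..K$ with $K=2/\delta^2$. The jobs at a port take total time at most $(1+3\delta)L$, which is $\Delta=(1+3\delta)r/\delta$ ticks.

The *weight* of a set of jobs is its total size divided by $\Delta$. A pair $e$ of a send port and a receive port is *heavy* if its jobs have weight $w_e\ge1/\log^2p$. The jobs of all other pairs are *light*. Let $w_{uvc}$ be the weight of the light jobs of size $c$ between ports $u$ and $v$. Put
$$\lambda_{uc}=\sum_vw_{uvc},\qquad x_{uc}=(1-\delta)\lambda_{uc}+\delta/K .$$

**One random window.** Let $Q$ be the power of two in $[\log^3p,2\log^3p)$. Replace each heavy pair by $\lfloor(1-\delta)Qw_e\rfloor$ parallel edges. Apply Euler splitting $\log Q$ times. Each time, keep one of the two colors, chosen independently and uniformly for each chain or cycle. The result is a matching. It contains the pair $e$ with probability $\lfloor(1-\delta)Qw_e\rfloor/Q=(1-\delta-o(1))w_e$.

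Port $v$ is unmatched with a probability $f_v\ge\sum_cx_{vc}$, which it can compute. If it is unmatched, it picks *mode* $c$ with probability $x_{vc}/f_v$, and it stays idle with the remaining probability. Let $Z_{vc}$ indicate that $v$ has mode $c$, so that $\mathbf E Z_{vc}=x_{vc}$. We claim that for every $c$ and all real numbers $a_v$,
$$\mathbf E\exp\Big(\sum_va_v(Z_{vc}-x_{vc})\Big)\le\exp\Big(\frac12\sum_va_v^2\Big).\tag{9}$$

To see this, track the quantity $\sum_va_v\deg(v)/2^i$, where $2^i$ is the current degree bound. The next splitting changes it by independent symmetric terms $\pm2^{-i}(a_v\pm a_{v'})$, one for each chain with end ports $v$ and $v'$. Each port is the end of at most one chain. Since $\cosh y\le e^{y^2/2}$, the exponential moment grows by a factor of at most $\exp(4^{-i}\sum_va_v^2)$. All splittings together contribute at most $\exp(\frac13\sum_va_v^2)$. We apply this bound with the coefficients $-a_vx_{vc}/f_v$, which are no larger than $a_v$ in absolute value. Given the matching, the modes are independent and contribute at most $\exp(\frac18\sum_va_v^2)$ by Hoeffding's lemma. This proves (9).

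By (9), the covariance matrix of $(Z_{vc})_v$ has spectral norm at most $1$. So each of its rows has Euclidean norm at most $1$. Call a light job of size $c$ between $u$ and $v$ *bad* if $\mathbf E[Z_{uc}Z_{vc}]<(1-\delta)x_{uc}x_{vc}$, and *good* otherwise. For a bad job, the covariance has absolute value at least $\delta^3/K^2$. Hence a port has bad jobs with only $O(1)$ partners, and their weight is $O(1/\log^2p)$.

**Assigning jobs to windows.** Generate $N=\lceil\log^4p\rceil$ independent windows. A light job of size $c$ *fits* a window if both its ports have mode $c$ there. Whp, the following hold.

1. Every heavy pair $e$ is matched in at least $(1-2\delta)w_eN$ windows.
2. Every good job fits at least a fraction $(1-2\delta)x_{uc}x_{vc}$ of the windows.
3. In every window and for all $u$ and $c$, we have $\sum_vw_{uvc}Z_{vc}/x_{vc}\le\lambda_{uc}+\delta/K\le x_{uc}/(1-\delta)$.

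Statements 1 and 2 are Chernoff bounds. Statement 3 follows from (9), because the sum has mean $\lambda_{uc}$ and its squared coefficients add up to $O(1/\log^2p)$.

Let $W=(1+5\delta)\Delta/N$, which is $p^{\Omega(1)}$. A heavy pair fills its windows greedily with up to $W$ ticks each. By statement 1 all its jobs are placed, since $(1-2\delta)N(W-K)\ge\Delta$.

A light job draws $J$ windows independently and takes the first one that it fits. By statement 2, we can choose the constant $J$ so that a good job fails with probability at most $\delta$. So whp the unassigned jobs have weight at most $2\delta$ at each port.

A job that fits a fraction $\varphi$ of the windows takes any particular one of them with probability at most $\min(J,1/\varphi)/N$. We use the bound $J/N$ for bad jobs and statements 2 and 3 for good jobs. The expected light load of a port in a window is then at most
$$\frac\Delta N\Big(\frac1{(1-2\delta)(1-\delta)}+o(1)\Big)\le(1+4\delta)\frac\Delta N$$
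ticks. By the Chernoff bound, the load is at most $W$ whp.

**Scheduling within a window.** The light jobs of size $c$ in a window form a bipartite multigraph of degree at most $W/c$. Different sizes use disjoint ports. We color most edges of this graph in a constant number of rounds by local degree splitting, in the spirit of [12].

Let $C$ be a sufficiently large constant power of two. Each edge picks one of $\lceil(1+\delta)W/(cC)\rceil$ palettes of $C$ colors uniformly at random. It is dropped if more than $C$ edges at one of its ports picked this palette. This has probability at most $2\exp(-\Omega(\delta^2C))\le\delta/2$.

Within each palette, we apply Euler splitting recursively to depth $\log C$, now keeping both halves. After each pairing step, we drop each edge independently with probability $\vartheta$. We then drop all remaining chains and cycles with more than $2\ell$ edges. The others can be colored alternately in $O(\ell)$ rounds. One splitting drops a given edge with probability at most $\vartheta+2(1-\vartheta)^\ell$. For suitable constants $\vartheta$ and $\ell$, all splittings together drop it with probability at most $\delta/2$.

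Each color is a matching and gets $c$ ticks. So a window lasts at most $(1+2\delta)W$ ticks, and all windows together take time $(1+O(\delta))L$. No common clock is needed: if every port handles its jobs in the scheduled order, then by induction no job starts later than scheduled.

**Leftover jobs.** Given the assignment, different windows are colored independently. In each window, a port loses at most $W$ ticks, and at most $\delta W$ in expectation. By Hoeffding's inequality, it loses at most $2\delta NW$ ticks in total whp. Together with the unassigned jobs, this leaves $O(\delta L/\beta)$ words per port. Lemma 1 with $\eta=\gamma/2$ delivers them word by word in time $O(\delta L)+o(\alpha r)$.

**Computing the schedule.** Announcing the jobs, testing windows and coloring take $O(1)$ rounds with $O(1)$ words per job. The PEs group and order their jobs by radix sort in time $O(r)$. The random matchings are computed by pointer jumping along the chains and cycles. This takes polylogarithmically many rounds with polylogarithmically many words per PE. We route each round by Lemma 1 with $\eta=\gamma/2$, for a total time of $O(\beta r)+o(\alpha r)$. This completes the proof of Lemma 2. ∎
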